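\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algpseudocode}
\usepackage[ruled]{algorithm}
\newcommand{\cW}{\mathcal W}\newcommand{\cU}{\mathcal U}\newcommand{\cC}{\mathcal C}
\newcommand{\re}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{thm}{Theorem}\newtheorem{lem}[thm]{Lemma}\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}\newtheorem{defn}[thm]{Definition}

\title{The Pareto Frontier of Differentially Private Multi-group Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which vectors of group risks can be guaranteed under $(\epsilon,\delta)$-differential privacy (DP), for convex Lipschitz losses in dimension $d$ and $p$ groups of arbitrary sizes $n_1,\dots,n_p$. Let $\cU$ be the set of risk vectors that some model attains or improves on. Up to logarithmic factors in the two correction terms, a vector $u$ can be privately guaranteed on all problems with a given $\cU$ if and only if
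\[
u-a-\min\big\{1,\tfrac{\sqrt d}{n_i\epsilon}\big\}\,e_i\in\cU\qquad\text{for each } i\in[p].
\]
Here $a$ is the dimension-free error of privately evaluating a fixed model. The lower bound covers, after rescaling, every $\cU$ that can be realized in $d/2$ dimensions. Thus the cost of dimension has to be affordable for only \emph{one group at a time}, although the private model serves all groups at once. As a consequence, one algorithm attains the optimal excess worst-group risk for every frontier $\cU$ and every profile of group sizes. This risk can be $p$ times smaller than the known minimax rate. We also determine the dimension-dependent cost for every monotone convex objective of the group risks, and for every division of the records among mutually distrustful curators, from the central to the local model.
\end{abstract}

\section{Introduction}
A model that serves $p$ groups has $p$ risks. If group $i$ has distribution $D_i$, these form the vector
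\[
L(w)=(L_1(w),\dots,L_p(w)),\qquad L_i(w)=\E_{z\sim D_i}\ell(w,z).
\]
The possible compromises between the groups are described by the set
\begin{equation}\label{eq:U}
\cU=\{u\in\re^p: L(w)\le u\text{ for some }w\in\cW\},
\end{equation}
whose lower boundary is the Pareto frontier. We call $\cU$ itself the \emph{frontier}. Minimizing the worst-group risk $R(w)=\max_iL_i(w)$ \cite{MSS19,SKHL20}, or one risk subject to bounds on the others, amounts to choosing a point of $\cU$.

Private training is known to harm groups unevenly \cite{BPS19}, so one would like to know how much of $\cU$ survives privacy. Zhou and Bassily \cite{ZB24} began the formal study of this question. With $n$ samples from each group, they obtain excess worst-group risk $\tilde O(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon})$, and they show that this is minimax optimal. In their hard instance, however, one group has the highest risk under every model, so the problem is really about one distribution. The minimax rate therefore does not tell us what privacy costs when groups compete, or how many records a particular group needs. We answer both questions.

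\subsection{Contribution}
First suppose that one trusted curator holds all the data, including $n_i$ records of group $i$. Put
\[
a_i=\min\Big\{1,\frac1{\sqrt{n_i}}+\frac1{n_i\epsilon}\Big\},\qquad \gamma_i=\min\Big\{1,\frac{\sqrt d}{n_i\epsilon}\Big\}.
\]
It is natural to expect that privacy adds $\gamma_i$ to the risk of every group, so that guaranteeing $u$ requires $u-a-\gamma\in\cU$. We show that the right condition is much weaker. Up to logarithmic factors in $a$ and $\gamma$, it is necessary and sufficient that
\begin{equation}\label{eq:intro}
u-a-\gamma_ie_i\in\cU\quad\text{for each }i\text{ separately}
\end{equation}
(Corollary~\ref{cor:central}). The model witnessing \eqref{eq:intro} may change with $i$. The algorithm knows neither these models nor $\cU$. The lower bound uses only instances whose frontier is \emph{exactly} $\cU$, and it holds for algorithms that know $\cU$.

This is a special case of a theorem about arbitrary data ownership. Suppose that curator $c$ holds $n_{ic}$ records of group $i$, and that everything a curator reveals must be private. Define the set of \emph{handicaps}
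\begin{equation}\label{eq:H}
H=\Big\{h\in[0,1]^p:\ \sum_c\Big(\sum_in_{ic}h_i\Big)^2\le \frac d{\epsilon^2}\Big\}.
\end{equation}
For a monotone convex objective $\Psi$ of the risks, the best private guarantee is
\begin{equation}\label{eq:maxmin}
\max_{h\in H}\ \min_{w\in\cW}\ \Psi\big(L(w)+h\big),
\end{equation}
up to logarithmic factors in $h$ and a dimension-free correction (Theorems~\ref{thm:lower} and~\ref{thm:objective}). Note the order: an adversary announces a handicap, and only then is the model chosen, non-privately. With one curator, the adversary may raise the loss of $\sqrt d/\epsilon$ records in total. For the worst-group objective, the dimension-free correction is also tight in all three models of Table~\ref{tab}.

\begin{table}[h]\centering
\begin{tabular}{lll}\toprule
Curators & Constraint on $h$ & Cost $\max_h\ip\lambda h$ of a mixture $\lambda$\\\midrule
One (central) & $\sum_i n_ih_i\le\sqrt d/\epsilon$ & $\frac{\sqrt d}\epsilon\max_i\lambda_i/n_i$\\[2pt]
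One per group & $\sum_i n_i^2h_i^2\le d/\epsilon^2$ & $\frac{\sqrt d}\epsilon(\sum_i\lambda_i^2/n_i^2)^{1/2}$\\[2pt]
One per record (local) & $\sum_i n_ih_i^2\le d/\epsilon^2$ & $\frac{\sqrt d}\epsilon(\sum_i\lambda_i^2/n_i)^{1/2}$\\\bottomrule
\end{tabular}
\caption{The set $H$ in three trust models, omitting the cap $h\le\one$.}\label{tab}
\end{table}

For worst-group risk, we recover the offline rate of \cite{ZB24} up to logarithms and improve it by as much as a factor $p$, depending on the frontier (Section~\ref{sec:worst}). We also find the size that each group needs for excess risk $\alpha$. Beyond the dimension-free cost of evaluation, it is $\tilde\Theta(\sqrt d/(\epsilon s_i))$, where $s_i\ge\alpha$ measures how well group $i$ can be treated by an $\alpha$-optimal model. It does not depend on the sizes of the other groups.

\subsection{Related Work}
The closest work is \cite{ZB24}. Our inner loop is a variant of its noisy SGD with multiplicative group reweighting. That paper also studies on-demand sampling, whereas our datasets are fixed. Cairney-Leeming, Sanyal and Lampert \cite{CSL26} adapt sampling and clipping to the group weights to handle unequal sizes in practice. Bassily, Guzm\'an and Menart \cite{BGM24} give minimax rates for private $\ell_p/\ell_q$ saddle point problems. Private constrained optimization is studied in \cite{HRRU14,MSVV21,YCM25}, and \cite{MSVV21} obtains exact feasibility by tightening all private right-hand sides. Without a trusted server, optimal rates for the average risk are given in \cite{DJW13,LR23,GLZW24}. Non-private bounds that adapt to unequal budgets or to the instance appear in \cite{ZZZ23,NMG24}. To our knowledge, no earlier work characterizes the privately attainable part of a given frontier.

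The reading of \eqref{eq:maxmin} in terms of corrupted records recalls inverse sensitivity and the reductions from robustness to privacy \cite{AD20,HKMN23}. Those general methods use the exponential mechanism and typically pay for about $d/\epsilon$ records.

Several of our tools are borrowed. Shrinking the domain in phases is the localization of \cite{FKT20}, applied to growth conditions in \cite{ALD21}. Lemma~\ref{lem:mult} is a dual form of Robinson's error bound \cite{Rob75}. Measuring progress against the population saddle point appears in \cite{BGM24}, and concentrating subgradients only at the population optimum appears in \cite{CLY24}. The lower bound uses fingerprinting \cite{BUV14} in its score form \cite{CWZ23}, with Fisher information summed over curators as in \cite{CCV24}.

\section{Preliminaries}
\paragraph{Instances:} The domain $\cW\subset\re^d$ is convex and compact, with Euclidean diameter at most $1$. Each $\ell(\cdot,z)$ is convex and $1$-Lipschitz on $\re^d$, with values in $[0,1]$ on $\cW$. The learner knows $\cW$ and $\ell$ but not $D_1,\dots,D_p$. Vector inequalities are coordinatewise. The frontier \eqref{eq:U} is closed, convex and upward closed. We write $R^*=\min_wR(w)$ and assume $\epsilon,\delta\in(0,1]$.

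\paragraph{Private protocols:} Curator $c$ holds $n_{ic}$ independent samples from $D_i$. The counts are public, $n_i=\sum_cn_{ic}\ge1$, and $K=\sum_in_i$. In each of finitely many rounds, one curator is selected on the basis of the transcript so far. It posts a message computed from the transcript, its own records and its own coins. The output is a function of the final transcript $\Pi$, which includes all public coins.

A protocol is \emph{$(\epsilon,\delta)$-private} if each curator's messages are $(\epsilon,\delta)$-DP with respect to replacing one of its records within a group, however the other parties behave. In particular, $\Pi$ is then $(\epsilon,\delta)$-DP. With one curator this is the offline model of \cite{ZB24}.

\paragraph{Types and cells:} Two curators have the same \emph{type} if they have the same counts $(n_{ic})_i$. Suppose that $k_\tau$ curators have type $\tau$, and that together they hold $m_{i\tau}$ records of group $i$. A \emph{cell} is a pair $(i,\tau)$ with $m_{i\tau}>0$. Define
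\[
a_{i\tau}=\min\Big\{1,\frac1{\sqrt{m_{i\tau}}}+\frac{\sqrt{k_\tau}}{m_{i\tau}\epsilon}\Big\},\qquad a_i=\max_{\tau:\,m_{i\tau}>0} a_{i\tau}.
\]
Note that $K^{-1/2}\le a_i\le1$. The allocation is \emph{uniform} if each group has only one cell, as in all three models of Table~\ref{tab}. A vector indexed by groups is also regarded as indexed by cells, by copying its entries.

\begin{defn}
A \emph{target} is a closed, convex, downward closed set $\cC\subseteq\re^p$. It has \emph{slack $\kappa$} on an instance if for every $h\in H$ there is $w_h\in\cW$ with $L(w_h)+\kappa(a+h)\in\cC$.
\end{defn}
The basic example is $\cC_u=\{v:v\le u\}$. It has slack $\kappa$ exactly when $u-\kappa(a+h)\in\cU$ for all $h\in H$.

\paragraph{Standard facts:} We use the following.
\begin{enumerate}
\item[(F1)] A Gaussian mechanism with sensitivity $\Delta$ and standard deviation $s$ is $\Delta^2/(2s^2)$-zCDP. These parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP \cite{BS16}.
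\item[(F2)] With step size $\eta$, projected online gradient descent has regret at most $\norm{x_1-x}^2/(2\eta)+\frac\eta2\sum_t\norm{q_t}^2$ against $x$ on linear losses $q_t$. Entropy-regularized follow-the-leader on a closed convex subset of the $k$-point simplex has regret at most $(\ln k)/\eta+\eta\sum_t\norm{q_t}_\infty^2$ \cite{Sha12}.
\item[(F3)] Every $g_i\in\partial L_i(w)$ equals $\E_{z\sim D_i}g_i(z)$ for some measurable selection $g_i(z)\in\partial\ell(w,z)$ \cite[Chapter~7]{SDR09}.
\end{enumerate}

\section{Restarted Private Projection}\label{sec:upper}
In this section we show that any target with polylogarithmic slack can be met exactly. Fix a failure probability $\beta\in(0,1)$ and let
\[
\iota=\Big\lceil C\ln\frac{eKd}{\epsilon\delta\beta}\Big\rceil,\qquad b=\iota^3a,\qquad T=K\iota^2,\qquad\sigma=10\iota^{3/2}/\epsilon,
\]
where $C$ is a large absolute constant. Constants hidden in $O(\cdot)$ in this section and Appendix~\ref{app:upper} do not depend on $C$.

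Here is the idea in the central model. One run of noisy SGD can control the total violation $\sum_i(L_i(w)-u_i)_+/\gamma_i$. This is not enough, since all of the violation may fall on one group. But slack implies that the same quantity bounds the distance from $w$ to the feasible set. So one run halves that distance, and we restart in a ball half as large. After logarithmically many restarts, no violation remains.

\subsection{Algorithm description}
For nonnegative cell weights $\mu$, define the convex functions
\[
N(\mu)=\frac{\sqrt d}{\epsilon}\Big(\sum_\tau k_\tau\max_i\frac{\mu_{i\tau}^2}{m_{i\tau}^2}\Big)^{1/2},\qquad
\norm\mu_*=\min_{0\le\mu'\le\mu}\big\{N(\mu')+\norm{\mu-\mu'}_1\big\}.
\]
The first measures the noise needed to publish a $\mu$-weighted gradient. The second allows some of the weight to be dropped instead.

Each cell is split into $\iota$ disjoint parts of size $\lfloor m_{i\tau}/\iota\rfloor$. Within a phase, $\hat L_{i\tau}$ denotes the empirical risk on that phase's part. A cell is \emph{inactive} if $m_{i\tau}<\iota$ or $a_{i\tau}=1$. We then ignore its records and take $\hat L_{i\tau}\equiv0$, with no noise added to this value. A curator's \emph{share} of a sum over records is the part contributed by its own records.

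If $\ip\mu b\le r^2$, complete $(b_i\mu_{i\tau}/r^2)_{i\tau}$ to a probability vector by adding one coordinate, and let $\mathrm{Ent}(\mu)$ be the entropy of that vector.

\begin{algorithm}[h]
\caption{Restarted Private Projection}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a target $\cC$. Choose any $w_0\in\cW$.
\For{$j=1,\dots,\iota-1$}
\State $w_j=\textsc{Project}(w_{j-1},\,2^{1-j},\,\cC-(\iota-j)b)$, using part $j$ of every cell.
\EndFor
\State Set $\hat w=w_{\iota-1}$. For each group $i$ choose one cell $(i,\tau)$. Using part $\iota$, its curators post their shares of $\hat L_{i\tau}(\hat w)$ plus $\mathcal N(0,\sigma^2/m_{i\tau}^2)$. Let $\tilde L_i$ be the sum.
\State \textbf{Output:} $\hat w$ and $\tilde L$.
\Statex
\Procedure{Project}{$x_0,r,\cC'$}
\State Let $V=\cC'\cap[0,1+\iota^3]^p$. If $V$ is empty, return $x_0$.
\State Let $\Lambda=\{\mu\ge0:\ip\mu b\le r^2,\ \norm\mu_*\le r/\iota^3\}$ and $\cW_r=\{w\in\cW:\norm{w-x_0}\le r\}$.
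\State Set $x_1=x_0$.
\For{$t=1,\dots,T$}
\State $\mu_t=\argmax_{\mu\in\Lambda}\big\{\sqrt{\iota/(KT)}\;r^{-2}\sum_{s<t}\ip\mu{y_s-v_s}+\mathrm{Ent}(\mu)\big\}$.
\State Let $\mu_t'$ attain the minimum in $\norm{\mu_t}_*$, and let $v_t\in\argmax_{v\in V}\ip{\mu_t}v$.
\State Each curator, of type $\tau$ say, posts its share of $\sum_i\mu'_{t,i\tau}\nabla\hat L_{i\tau}(x_t)$
\State \quad plus $\mathcal N\big(0,\sigma^2T\max_i(\mu'_{t,i\tau}/m_{i\tau})^2I_d\big)$. Let $G_t$ be the sum of these posts.
\State For each cell $(i,\tau)$, its curators post their shares of $\hat L_{i\tau}(x_t)$
\State \quad plus $\mathcal N(0,\sigma^2T/m_{i\tau}^2)$. Let $y_{t,i\tau}$ be the sum.
\State $x_{t+1}=\mathrm{Proj}_{\cW_r}\big(x_t-(x_t-x_0+G_t)/\sqrt{KT}\big)$.
\EndFor
\State \Return $\frac1T\sum_{t\le T}x_t$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For every allocation, Algorithm~\ref{alg} is $(\epsilon,\delta)$-private. With probability at least $1-\beta$, both of the following hold.
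\begin{enumerate}
\item[(a)] If $\cC$ has slack $\iota^4$, then $L(\hat w)\in\cC$.
\item[(b)] $|\tilde L_i-L_i(\hat w)|\le b_i$ for all $i$.
\end{enumerate}
\end{thm}

\paragraph{Remarks:}
\begin{itemize}
\item The guarantee concerns population risks, and the constraints are met exactly.
\item No smoothness is assumed. The algorithm uses $\tilde O(K^2)$ loss and subgradient evaluations. Its remaining steps are convex programs on public quantities.
\end{itemize}

The analysis rests on one phase. Throughout the next three lemmas, $x_0\in\cW$, $r\le1$ and the target $\cC'$ are fixed independently of the phase's data. We assume:
\begin{enumerate}
\item[(A1)] Some $\bar w\in\cW_r$ has $L(\bar w)+b\in\cC'$.
\item[(A2)] For every $h\in H$, some $w_h\in\cW$ has $L(w_h)+\iota^3h\in\cC'$.
\end{enumerate}
Let $w^*$ be the projection of $x_0$ onto $\{w\in\cW:L(w)\in\cC'\}$. By (A1), $w^*\in\cW_r$. The first lemma says that the Lagrange multipliers of this projection are cheap to use privately.

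\begin{lem}\label{lem:mult}
There are $\mu^*\in\Lambda$ and $g_i\in\partial L_i(w^*)$ such that, for all $v\in V$ and $w\in\cW$,
\begin{equation}\label{eq:kkt}
\ip{\mu^*}{v-L(w^*)}\le0,\qquad \Big\langle w^*-x_0+\sum_{i,\tau}\mu^*_{i\tau}g_i,\ w-w^*\Big\rangle\ge0 .
\end{equation}
\end{lem}
\begin{proof}
The point $w^*$ solves the problem of minimizing $\frac12\norm{w-x_0}^2$ over $(w,v)\in\cW\times V$ subject to $L(w)\le v$. Slater's condition holds at $(\bar w,L(\bar w)+b)$, so there is a multiplier $\lambda^*\in\re^p_+$. Minimizing the Lagrangian in $v$ and using complementary slackness gives $\ip{\lambda^*}{v-L(w^*)}\le0$ on $V$. Minimizing it in $w$ gives subgradients $g_i$ with $\ip{w^*-x_0+\sum_i\lambda_i^*g_i}{w-w^*}\ge0$ on $\cW$. Together with convexity of $L$, these imply
\[
\ip{\lambda^*}{v-L(w)}\le\ip{w^*-x_0}{w-w^*}\qquad\text{for all }(w,v)\in\cW\times V.
\]
Taking $(w,v)=(\bar w,L(\bar w)+b)$ gives
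\[
\ip{\lambda^*}b\le\ip{w^*-x_0}{\bar w-x_0}\le r^2 .
\]
Taking $(w,v)=(w_h,L(w_h)+\iota^3h)$ gives $\iota^3\ip{\lambda^*}h\le r$ for every $h\in H$, because $\cW$ has diameter at most $1$.

By Lemma~\ref{lem:dual} in Appendix~\ref{app:upper}, there is $\mu^*\ge0$ with $\sum_\tau\mu^*_{i\tau}=\lambda_i^*$ and $\norm{\mu^*}_*\le\max_{h\in H}\ip{\lambda^*}h$. This $\mu^*$ lies in $\Lambda$ and satisfies \eqref{eq:kkt}.
\end{proof}

The second lemma adds the regret bounds of the two players. It is proved in Appendix~\ref{app:upper}.

\begin{lem}\label{lem:regret}
Let
\[
\Gamma_t=\tfrac12\norm{x_t-x_0}^2-\tfrac12\norm{w^*-x_0}^2+\ip{\mu^*}{\hat L(x_t)-v_t}+\ip{\mu_t}{v_t-\hat L(w^*)} .
\]
With probability at least $1-\beta/(2\iota)$, we have $\frac1T\sum_t\Gamma_t\le O(r^2/\sqrt\iota)$.
\end{lem}

The iterates reuse the same records many times. Nevertheless, we need concentration only at the single point $w^*$.

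\begin{lem}\label{lem:phase}
With probability at least $1-\beta/\iota$, \textsc{Project} returns a point within $r/2$ of $w^*$.
\end{lem}
\begin{proof}
Write $g_i=\E g_i(z)$ as in (F3). Let $\hat g_{i\tau}$ be the average of $g_i(z)$ over the current part of the cell, or $0$ if the cell is inactive. Then $\hat g_{i\tau}\in\partial\hat L_{i\tau}(w^*)$. With probability at least $1-\beta/(2\iota)$, every cell satisfies
\[
|\hat L_{i\tau}(w^*)-L_i(w^*)|\le\theta b_i,\qquad\norm{\hat g_{i\tau}-g_i}\le\theta b_i,\qquad\text{where }\theta=O(\iota^{-2}).
\]
Indeed, for an active cell, Hoeffding's and McDiarmid's inequalities bound both deviations by $O(\sqrt{\iota/\lfloor m_{i\tau}/\iota\rfloor})\le O(\iota a_i)$. For an inactive cell, both are at most $1\le\sqrt\iota\,a_i$.

We now bound $\Gamma_t$ from below. Since $L(w^*)\in V$ and $v_t$ maximizes $\ip{\mu_t}\cdot$ over $V$,
\[
\ip{\mu_t}{v_t-\hat L(w^*)}\ge\ip{\mu_t}{L(w^*)-\hat L(w^*)}\ge-\theta r^2 .
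\]
By convexity of the empirical risks, $\hat L_{i\tau}(x_t)\ge L_i(w^*)+\ip{g_i}{x_t-w^*}-2\theta b_i$. With \eqref{eq:kkt}, this gives
\[
\ip{\mu^*}{\hat L(x_t)-v_t}\ge-\ip{w^*-x_0}{x_t-w^*}-2\theta r^2 .
\]
Hence $\Gamma_t\ge\frac12\norm{x_t-w^*}^2-3\theta r^2$. By Lemma~\ref{lem:regret},
\[
\frac1T\sum_t\norm{x_t-w^*}^2\le O(r^2/\sqrt\iota),
\]
which is at most $r^2/4$ for large $C$. Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Privacy:} A record lies in at most one part, and parts of active cells have size at least $m_{i\tau}/(2\iota)$. Replacing a record of cell $(i,\tau)$ changes its curator's gradient share by at most $4\iota\mu'_{t,i\tau}/m_{i\tau}$. It changes one value share, by at most $2\iota/m_{i\tau}$. By (F1), the $T$ steps of a phase cost at most
\[
\rho=\frac{20\iota^2}{2\sigma^2}=\frac{\epsilon^2}{10\iota}
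\]
in zCDP, and the final evaluation costs less. Since $\ln(1/\delta)\le\iota$, this gives $(\epsilon,\delta)$-DP.

\textbf{Utility:} Let $\mathcal F_j=\{w\in\cW:L(w)\in\cC-(\iota-j)b\}$. We show by induction that $\mathrm{dist}(w_j,\mathcal F_j)\le2^{-j}$. Slack $\iota^4$ with $h=0$ shows that $\mathcal F_0$ is nonempty, which settles $j=0$.

In phase $j$, the induction hypothesis is exactly (A1). Slack and downward closedness give (A2). The data of the phase are independent of $w_{j-1}$. So Lemma~\ref{lem:phase} gives the claim for $j$, except with probability $\beta/\iota$.

Finally, some $w'$ with $L(w')+b\in\cC$ lies within $2^{1-\iota}\le\min_ib_i$ of $\hat w$. Thus $L(\hat w)\le L(w')+b$, which proves (a).

For (b), part $\iota$ is independent of $\hat w$. Except with probability $\beta/\iota$, for all $i$ the sampling error is $O(\iota a_i)$ and the noise is $O(\iota^2a_i)$. Their sum is at most $b_i$.
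\end{proof}

\section{Lower Bounds for Every Frontier}\label{sec:lower}
We now show that slack is necessary. Call $\cU$ \emph{admissible} if it is the frontier of an instance $(\cW^0,\ell^0,(D_i^0))$ of dimension at most $d/2$ and diameter at most $\frac12$, whose loss is $\frac12$-Lipschitz with values in $[\frac14,\frac34]$. The constants are only a normalization: for any frontier $\cU'$ in dimension at most $d/2$, the set $\frac14\one+\frac14\cU'$ is admissible. Let
\[
\underline a_i=\min\Big\{1,\ \frac1{\sqrt{n_i}}+\frac1{\epsilon(\sum_cn_{ic}^2)^{1/2}}\Big\},\qquad c_0=2^{-14}.
\]
For uniform allocations, $\underline a=a$.

\begin{thm}\label{thm:lower}
Let $d\ge4$ and $\delta\le\epsilon^2/d$. Fix any allocation, any admissible $\cU$ and any target $\cC$. Suppose that an $(\epsilon,\delta)$-private protocol achieves $L(\hat w)\in\cC$ with probability at least $0.9$ on every instance whose frontier is exactly $\cU$. Then:
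\begin{enumerate}
\item[(a)] For every $h\in H$, there is $u'\in\cU$ with $u'+c_0h\in\cC$.
\item[(b)] If $\cC=\cC_u$, then $u-c_0(\underline a+h)\in\cU$ for every $h\in H$.
\end{enumerate}
\end{thm}

\paragraph{Remarks:}
\begin{itemize}
\item For targets $\cC_u$ and uniform allocations, Theorems~\ref{thm:upper} and~\ref{thm:lower} match for all group sizes. Slack $\iota^4$ is sufficient, and slack $c_0$ is necessary.
\item They match for \emph{all} targets and allocations once $d$ is large enough that $a\in H$, since then $a+h\in2H$.
\end{itemize}

The proof uses the following bound on the information in a transcript, proved in Appendix~\ref{app:lower}.

\begin{lem}\label{lem:fisher}
Let the records be independent. For each record $j$, let $Y_j\in\re^k$ be a function of that record whose coordinates are uncorrelated, have mean zero, and are bounded by $\eta_j$ in absolute value. Let $\Pi$ be the transcript of an $(\epsilon,\delta)$-private protocol with $\delta\le\epsilon^2/k$. Then $Z=\E[\sum_jY_j\mid\Pi]$ satisfies
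\[
\E\norm Z^2\le9\epsilon^2\sum_c\Big(\sum_{j\text{ held by }c}\eta_j\Big)^2 .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L^0$ be the risk vector of the instance witnessing admissibility, and let $k=\lfloor d/4\rfloor$, so that $d\le7k$. The new models are pairs $(w,x/4)$, where $w\in\cW^0$ and $x$ lies in the unit ball of $\re^{2k}$. Any remaining coordinates are zero. A record is a triple $(z,y,f)$ with $|y|\le1$ and $\norm f\le\sqrt2$, and its loss is
\[
\ell^0(w,z)+\tfrac1{16}\big(y-\ip fx\big).
\]
This satisfies our assumptions on the diameter, the Lipschitz constant and the range. In group $i$ we always draw $z\sim D_i^0$ independently of $(y,f)$. Write $(\hat w,\hat x/4)$ for the protocol's output.

\medskip\noindent\textbf{Part (a).} Fix $h\in H$ and put $\tilde h=h/64$. For $\varphi\in[0,2\pi)^k$, let
\[
\vartheta(\varphi)=(\cos\varphi_1,\sin\varphi_1,\dots,\cos\varphi_k,\sin\varphi_k),\qquad\text{so that }\norm\vartheta=\sqrt k .
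\]
In group $i$, set $y=\tilde h_i$ and $f=\chi/\sqrt k$, where $\chi\in\{\pm1\}^{2k}$ has independent coordinates and mean $\tilde h_i\vartheta$. The risk vector is
\[
L^0(w)+\tfrac1{16}\big(1-\ip\vartheta x/\sqrt k\big)\tilde h .
\]
The second term is nonnegative and vanishes at $x=\vartheta/\sqrt k$. So the frontier is exactly $\cU$ for every $\varphi$.

Let $Y_j\in\re^k$ be the gradient in $\varphi$ of the log-likelihood of record $j$. If the record is from group $i$, its coordinates are
\[
Y_{j,l}=\sum_{s\in\{2l-1,2l\}}\frac{\chi_s\tilde h_i\,\partial_l\vartheta_s}{1+\chi_s\tilde h_i\vartheta_s}.
\]
They are independent, centered, and bounded by $2\tilde h_i$. For each $\varphi$, Lemma~\ref{lem:fisher} and \eqref{eq:H} give $(\E_\varphi\norm Z^2)^{1/2}\le6\sqrt d/64$.

Now draw $\varphi$ uniformly. We have $\sum_l\partial_l^2\vartheta=-\vartheta$ and $\partial_l\E_\varphi\hat x=\E_\varphi[\hat xZ_l]$, and the vectors $\partial_l\vartheta$ are orthonormal. Integrating by parts on the torus gives
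\[
\E\ip\vartheta{\hat x}=\E\sum_l\ip{\partial_l\vartheta}{\hat x}Z_l\le\E\norm Z\le\frac{6\sqrt{7k}}{64}\le\frac{\sqrt k}4 .
\]
The variable $\ip\vartheta{\hat x}/\sqrt k$ is at least $-1$, so it is at most $\frac12$ with probability at least $\frac16$. This event must intersect the event that the protocol succeeds. On the intersection, downward closedness gives $L^0(\hat w)+h/2048\in\cC$.

\medskip\noindent\textbf{Part (b).} Let $y=\xi$ and $f=\xi'e_1$, where $\xi$ and $\xi'$ are independent signs. In the \emph{null} instance these signs are unbiased in every group, so the risk vector is $L^0(w)$.

For $i\in[p]$ and $s\in\{\pm1\}$, instance $(i,s)$ changes only group $i$. It gives $(\xi,\xi')$ the means $(t_i,st_i)$, where $t_i=\underline a_i/200$. The risk of group $i$ becomes $L_i^0(w)+\frac{t_i}{16}(1-sx_1)$. Again, all these instances have frontier exactly $\cU$.

Move the means along the path $(t,st)$ for $0\le t\le t_i$. The score in $t$ of a record of group $i$ is bounded by $3$, and other records have score zero. Let $Z$ be the conditional expectation of the total score given $\Pi$. For any transcript event $E$, Jensen's inequality and Lemma~\ref{lem:fisher} give
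\[
\Big|\frac{d}{dt}\Pr\nolimits_t[E]\Big|\le(\E_tZ^2)^{1/2}\le\min\Big\{3\sqrt{n_i},\ 9\epsilon\Big(\sum_cn_{ic}^2\Big)^{1/2}\Big\}\le\frac{18}{\underline a_i}.
\]
So the transcripts under $(i,s)$ and under the null are within total variation distance $0.1$.

Hence, under the null, each event
\[
E_{i,s}=\big\{L_i^0(\hat w)+\tfrac{t_i}{16}(1-s\hat x_1)\le u_i\big\}
\]
has probability at least $0.8$, and $A=\{L^0(\hat w)\le u\}$ has probability at least $0.9$. On $E_{i,+}\cap E_{i,-}$ we have $L_i^0(\hat w)\le u_i-t_i/16$. This intersection has conditional probability at least $\frac12$ given $A$. By Jensen's inequality, the single model $\E[\hat w\mid A]$ has $L^0_i$-risk at most $u_i-t_i/32$ for every $i$.

Thus $u-\underline a/6400\in\cU$. The proof of (a) gives $u-h/2048\in\cU$. Averaging these two points proves (b).
\end{proof}

\section{Private Worst-group Risk on a Given Frontier}\label{sec:worst}
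We first derive the statement \eqref{eq:intro} from the introduction.

\begin{cor}[One group at a time]\label{cor:central}
Suppose there is one curator. If $u-2\iota^4(a+\gamma_ie_i)\in\cU$ for each $i$, then Algorithm~\ref{alg} achieves $L(\hat w)\le u$ with probability at least $1-\beta$. Conversely, under the hypotheses of Theorem~\ref{thm:lower} with $\cC=\cC_u$, we have $u-c_0(a+\gamma_ie_i)\in\cU$ for each $i$.
\end{cor}
\begin{proof}
The converse holds because $\gamma_ie_i\in H$. For the first claim, fix $h\in H$. If $\gamma_i=1$, then $u_i\ge2\iota^4(a_i+1)$, so every model satisfies $L_i(w)+\iota^4(a_i+h_i)\le u_i$. The restriction of $h$ to the other groups is a convex combination of $0$ and the vectors $\gamma_ie_i$. Since $\cU$ is convex and upward closed, $\cC_u$ has slack $\iota^4$.
\end{proof}

Next we remove the need to know the target. Let $\Psi:\re^p\to(-\infty,\infty]$ be convex, nondecreasing and lower semicontinuous, with $\Psi(0)\ge0$. Examples are the maximum, any weighted average, and the average of the $q$ largest risks. Another is one risk subject to upper bounds on the others, with $\Psi=\infty$ when a bound fails. Define
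\[
\Psi_\kappa=\sup_{h\in H}\min_{w\in\cW}\Psi\big(L(w)+\kappa(a+h)\big).
\]

\begin{thm}\label{thm:objective}
For every allocation, there are an $(\epsilon,\delta)$-private protocol and $\kappa=O(\iota^5)$ such that, on every instance with $\Psi_\kappa\le1$,
\[
\Pr\big[\Psi(L(\hat w))\le\Psi_\kappa+1/K\big]\ge1-\beta .
\]
\end{thm}
The proof is a binary search, given in Appendix~\ref{app:search}. Theorem~\ref{thm:lower}(a), applied to the sublevel sets of $\Psi$, is the converse claimed in \eqref{eq:maxmin}.

For the worst-group objective, define
\begin{align*}
\omega(\kappa)&=\max_{h\in H}\ \min_{u\in\cU}\ \max_i\,\{u_i+\kappa(a_i+h_i)\}-R^*\\
&=\max_{\lambda\in\Delta_p}\Big\{\min_w\ip\lambda{L(w)}-R^*+\kappa\ip\lambda a+\kappa\max_{h\in H}\ip\lambda h\Big\}.
\end{align*}
Here $\Delta_p$ is the probability simplex, and the second equality is the minimax theorem. The function $\omega$ depends on the instance only through $\cU$.

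\begin{cor}[Optimal excess worst-group risk]\label{cor:worst}
There is a private protocol, which does not know $\cU$, such that on every instance
\[
R(\hat w)-R^*\le\omega(\kappa),\qquad\kappa=O(\iota^5),
\]
with probability at least $1-\beta$. Suppose further that the allocation is uniform, $\cU$ is admissible, $d\ge4$ and $\delta\le\epsilon^2/d$. Then no private protocol achieves excess risk $\alpha<\omega(c_0)$ with probability $0.9$ on all instances with frontier $\cU$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:objective} with $\Psi=\max$. The term $1/K\le\min_ia_i$ is absorbed by increasing $\kappa$ by one, and the bound is trivial if $\Psi_\kappa>1$. For the lower bound, apply Theorem~\ref{thm:lower}(b) with $u=(R^*+\alpha)\one$.
\end{proof}

\paragraph{Remarks:}
\begin{itemize}
\item With one curator and equal sizes $n$, we have $\omega(\kappa)\le\kappa(\frac1{\sqrt n}+\frac{1+\sqrt d}{n\epsilon})$. Up to logarithms, this is the offline rate of \cite{ZB24}.

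\item Suppose the least favorable mixture $\lambda^*$ is unique. By Danskin's theorem, the slope of $\omega$ at $0$ is $\ip{\lambda^*}a+\max_{h\in H}\ip{\lambda^*}h$. With one curator and all $\gamma_i<1$, this is $\sum_i\lambda_i^*a_i+\max_i\lambda_i^*\gamma_i$. The dimension-free costs add over groups, while only the largest dimension-dependent cost is paid.

\item The improvement can be a factor $p$. Let $p\le d/2$, and let $\cU$ be the admissible frontier of $L_i(w)=\frac12+\frac12w_i$ on $\{w\in\re^p:\sum_iw_i=0,\ \norm w\le\frac14\}$. The groups compete symmetrically, and the mean risk is always $\frac12$. Take equal sizes $n\ge8\kappa\sqrt d/\epsilon$, with one curator or one per group. Any handicap $h\in H$, with mean $\bar h$, is equalized by $w=-2\kappa(h-\bar h\one)$. So $\omega(\kappa)=\kappa(a_1+\max_{h\in H}\bar h)$. Over \emph{all} instances with this frontier, the optimal excess risk is therefore
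\[
\tilde\Theta\Big(a_1+\frac{\sqrt d}{p\,n\epsilon}\Big)\ \text{ with one curator},\qquad
\tilde\Theta\Big(a_1+\frac{\sqrt d}{\sqrt p\,n\epsilon}\Big)\ \text{ with one per group}.
\]
\end{itemize}

Finally, we determine how large each group must be. Define
\[
s_i(\alpha)=R^*+\alpha-\min\{L_i(w):R(w)\le R^*+\alpha\}\ \ge\ \alpha .
\]
In the last example, $s_i(\alpha)=p\alpha$ for $\alpha\le1/(8p)$.

\begin{cor}[Required group sizes]
Suppose there is one curator, and let $\kappa$ be as in Corollary~\ref{cor:worst}. Excess worst-group risk $\alpha$ is achieved with probability at least $1-\beta$ if, for every $i$,
\[
a_i\le\frac{\alpha}{2\kappa}\qquad\text{and}\qquad n_i\ge\frac{2\kappa\sqrt d}{\epsilon\,s_i(\alpha)}.
\]
Under the hypotheses of the lower bound in Corollary~\ref{cor:worst}, excess risk $\alpha$ requires $n_i\ge c_0\sqrt d/(\epsilon\,s_i(\alpha))$ for every $i$ with $s_i(\alpha)<c_0$.
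\end{cor}
\begin{proof}
Let $u=(R^*+\alpha)\one$. By definition, $s_i(\alpha)$ is the largest $s$ with $u-se_i\in\cU$. The stated conditions give $u-2\kappa a\in\cU$ and, by convexity, $u-2\kappa h\in\cU$ for all $h\in H$. Averaging gives $\omega(\kappa)\le\alpha$. Conversely, Corollary~\ref{cor:central} gives $c_0\gamma_i\le s_i(\alpha)$.
\end{proof}

\section{Conclusion}
We characterized the privately attainable part of the Pareto frontier for convex losses, and derived the optimal worst-group risk for each frontier and each profile of group sizes. Three limitations remain. The bounds match up to polylogarithmic factors in the handicaps, which is not the same as matching in risk where $\omega$ rises steeply. Optimality is over the instances that share a frontier, and an individual instance with more structure can be easier. Finally, for general objectives or non-uniform allocations, we proved tightness of the dimension-dependent term only.

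\appendix
\section{Missing Proofs in Section~\ref{sec:upper}}\label{app:upper}
\subsection{Auxiliary lemma}
\begin{lem}\label{lem:dual}
For every $\lambda\in\re_+^p$, there are cell weights $\mu\ge0$ with $\sum_\tau\mu_{i\tau}=\lambda_i$ for all $i$ and $\norm\mu_*\le\max_{h\in H}\ip\lambda h$.
\end{lem}
\begin{proof}
Let $A_{\tau i}=\epsilon m_{i\tau}/\sqrt{dk_\tau}$, so that $H=\{h\in[0,1]^p:\norm{Ah}_2\le1\}$. The norm constraint is strictly feasible at $h=0$. By duality,
\[
\max_{h\in H}\ip\lambda h=\min_q\big\{\norm q_2+\norm{(\lambda-A^\top q)_+}_1\big\}.
\]
Since $A\ge0$, the minimum is attained at some $q\ge0$.

Choose $\pi_i\in[0,1]$ with $\pi_i(A^\top q)_i=\min\{\lambda_i,(A^\top q)_i\}$, and set $\mu'_{i\tau}=\pi_iA_{\tau i}q_\tau$. Then $N(\mu')\le\norm q_2$. To obtain $\mu$ from $\mu'$, add the remaining weight $(\lambda_i-(A^\top q)_i)_+$ to any one cell of each group $i$.
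\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}
Condition on the data. Write
\[
G_t=\sum_{i,\tau}\mu'_{t,i\tau}\nabla\hat L_{i\tau}(x_t)+\zeta_t,\qquad y_t=\hat L(x_t)+\xi_t .
\]
Given the past, $\zeta_t$ and $\xi_t$ have independent centered Gaussian coordinates. Since $N(\mu_t')\le r/\iota^3$, each coordinate of $\zeta_t$ has variance
\[
\frac{\sigma^2T\epsilon^2N(\mu_t')^2}d\le\frac{100Kr^2}{\iota d}.
\]
For an active cell, $\xi_{t,i\tau}$ has variance
\[
\frac{k_\tau\sigma^2T}{m_{i\tau}^2}\le100\iota^3Ta_i^2=\frac{100Kb_i^2}\iota,
\]
and for an inactive cell it is zero.

We have $\norm{x_t-w^*}\le2r$ and $\sum_{i,\tau}b_i|\mu_{t,i\tau}-\mu^*_{i\tau}|\le2r^2$. So $\ip{\zeta_t}{x_t-w^*}$ and $\ip{\xi_t}{\mu_t-\mu^*}$ are conditionally centered Gaussians with variance at most $400Kr^4/\iota$. Apply the sub-Gaussian tail bound, with failure probability $2e^{-4\iota}$, to each noise coordinate and to each of the two martingales. With probability at least $1-\beta/(2\iota)$, for all steps and cells,
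\begin{gather*}
\norm{\zeta_t}=O(r\sqrt K),\qquad|\xi_{t,i\tau}|=O(b_i\sqrt K),\\
\Big|\sum_t\ip{\zeta_t}{x_t-w^*}\Big|+\Big|\sum_t\ip{\xi_t}{\mu_t-\mu^*}\Big|=O(r^2\sqrt{KT}).
\end{gather*}
We work on this event.

\paragraph{The model player.} Since $\norm{\mu_t}_1\le r^2/\min_ib_i\le r\sqrt K$, we have $\norm{x_t-x_0+G_t}=O(r\sqrt K)$. By (F2),
\[
\sum_t\ip{x_t-x_0+G_t}{x_t-w^*}\le O(r^2\sqrt{KT}).
\]
The gradient omitted by using $\mu_t'$ in place of $\mu_t$ has norm at most $\norm{\mu_t-\mu_t'}_1\le r/\iota^3$. Convexity and the martingale bound therefore give
\begin{equation}\label{eq:primal}
\frac1T\sum_t\Big[\tfrac12\norm{x_t-x_0}^2-\tfrac12\norm{w^*-x_0}^2+\ip{\mu_t}{\hat L(x_t)-\hat L(w^*)}\Big]\le O\Big(\frac{r^2}\iota\Big).
\end{equation}

\paragraph{The weight player.} In the coordinates $b_i\mu_{i\tau}/r^2$, this player runs entropy-regularized follow-the-leader on a convex subset of a simplex with at most $K+1$ points. Its step size is $\sqrt{\iota/(KT)}$, and its gains are $(y_{t,i\tau}-v_{t,i})/b_i$. These are $O(\sqrt K)$ in absolute value, because $|\hat L_{i\tau}(x_t)-v_{t,i}|\le2\iota^3\le2b_i\sqrt K$. By (F2),
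\[
\sum_t\ip{\mu^*-\mu_t}{y_t-v_t}\le O(r^2\sqrt{\iota KT}).
\]
Removing the noise with the martingale bound gives
\begin{equation}\label{eq:dualreg}
\frac1T\sum_t\ip{\mu^*-\mu_t}{\hat L(x_t)-v_t}\le O\Big(\frac{r^2}{\sqrt\iota}\Big).
\end{equation}
The left sides of \eqref{eq:primal} and \eqref{eq:dualreg} add up to $\frac1T\sum_t\Gamma_t$. \qed

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Let $Y^{(c)}$ and $\eta^{(c)}$ be the sums of $Y_j$ and $\eta_j$ over the records of curator $c$. Let $Z_c(\Pi)=\E[Y^{(c)}\mid\Pi]$.

The curators' inputs and coins are independent, and each message is a function of the past transcript and of one curator's input and coins. By induction on the rounds, they remain independent conditionally on $\Pi$. So for $c\ne c'$,
\[
\E\ip{Z_c}{Z_{c'}}=\E\ip{Y^{(c)}}{Y^{(c')}}=0 .
\]
It therefore suffices to show that $\nu:=(\E\norm{Z_c}^2)^{1/2}\le3\epsilon\eta^{(c)}$.

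We have $\nu^2=\sum_j\E\ip{Z_c(\Pi)}{Y_j}$, summed over the records of $c$. Fix such a record $j$, and let $\Pi'$ be the transcript when it is replaced by an independent copy. Then $\Pi'$ has the same law as $\Pi$ and is independent of $Y_j$.

Conditionally on both datasets, $F(\cdot)=\ip{Z_c(\cdot)}{Y_j}$ is a fixed function, bounded by $k\eta^{(c)}\eta_j$. Applying DP to its positive and negative parts and then averaging gives
\[
\E F(\Pi)\le\E F(\Pi')+(e^\epsilon-1)\E|F(\Pi')|+2\delta k\eta^{(c)}\eta_j .
\]
By independence, $\E F(\Pi')=0$ and $\E F(\Pi')^2\le\eta_j^2\nu^2$. Sum over $j$, and use $e^\epsilon-1\le2\epsilon$ and $\delta k\le\epsilon^2$. This gives
\[
\nu^2\le2\epsilon\eta^{(c)}\nu+2(\epsilon\eta^{(c)})^2,
\]
so $\nu\le3\epsilon\eta^{(c)}$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:worst}}\label{app:search}
\begin{proof}[Proof of Theorem~\ref{thm:objective}]
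Let $Q=\lceil\log_2(K+2)\rceil$. We run Algorithm~\ref{alg} with parameters $(\epsilon/Q,\delta/Q,\beta/(K+1))$, and denote its quantities by $a',b',H',\iota'$. They satisfy $a'\le Qa$, $H'\subseteq QH$ and $\iota'=O(\iota)$. Put $\kappa=Q(\iota'^4+2\iota'^3)$.

To test a level $t\in\{0,1/K,\dots,1\}$, run the algorithm on the target $\{\Psi\le t\}-2b'$, and accept if $\Psi(\tilde L+b')\le t$. Perform a binary search over the levels, moving down on acceptance and up on rejection. Return the model from the lowest accepted level, or any model if no level is accepted. At most $Q$ tests are made, so privacy follows by composition.

For the analysis, imagine that all $K+1$ tests are run in advance with independent noise. With probability at least $1-\beta$, the conclusions of Theorem~\ref{thm:upper} hold for all of them. Two facts follow.

First, an accepted model has $L(\hat w)\le\tilde L+b'$, and so $\Psi(L(\hat w))\le t$.

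Second, every level $t\ge\Psi_\kappa$ is accepted. Its target has slack $\iota'^4$ with respect to $a'$ and $H'$. Hence $\Psi(L(\hat w)+2b')\le t$, while $\tilde L+b'\le L(\hat w)+2b'$.

Since $0\le\Psi_\kappa\le1$, the search ends at an accepted level that is at most $\Psi_\kappa+1/K$.
\end{proof}

\end{document}
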